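\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\cost}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Optimal Cost of Federated Piecewise Deterministic Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior distribution whose data are spread over $M$ workers can be sampled without bias by a piecewise deterministic Markov process in which the workers compete for the next velocity jump. Each jump costs a round of communication, and it has been open how many rounds are needed per effective sample. We show that the answer is governed by a single number: the largest posterior variance $H$ of a signed sum $\pm U_1\pm\dots\pm U_M$ of the local potentials. For every posterior, every sampler of this type needs at least $H/3$ rounds per relaxation time. For smooth posteriors satisfying a Poincar\'e inequality we construct an exact sampler that needs $O(H)$ rounds. If the local potentials are convex, the constant depends only on the smoothness of the standardised posterior, and not on the dimension $d$, on $M$, or on the heterogeneity of the data. For exponential families with a log-concave prior the sampler needs $O(H+d)$ rounds, with a universal constant. It uses small velocity kicks, which are allocated to the workers by means of Grothendieck's inequality. For i.i.d.\ data in a regular exponential family the optimal number of rounds is of order $d+M$, whereas the Federated Zig-Zag Sampler needs at least order $dM$.
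\end{abstract}

\section{Introduction}

When the data behind a Bayesian model are held by $M$ workers, the negative log posterior is a sum $U=U_1+\dots+U_M$ of which worker $m$ can evaluate only the term $U_m$. Many sampling methods for this setting discretise a Langevin or Hamiltonian dynamics and average gradients or iterates at a server, at the price of a bias \cite{VPD22,PDM22,LWLS26}. Bierkens and Duncan \cite{BD22} observed that Piecewise Deterministic Monte Carlo (PDMC) can be federated with no bias at all. Each worker proposes a time and a velocity jump using its own potential, and the server carries out the earliest proposal. One event of the process is thus one round of communication.

The efficiency of this scheme was left open. For one-dimensional exponential families, \cite{BD22} shows that federation inflates the event rate by a factor of order at most $\sqrt M$. The authors note that the additional events also make the trajectories diffusive, an effect which they do not quantify. They ask for a multivariate analysis, covering different samplers, that would indicate how many workers to use, and they suggest that control variates may help.

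Earlier work gives partial information. Factorised jump rates go back to \cite{PdW12,BVD18}. The hypocoercivity theory of \cite{ADNR21} admits them, but its upper bounds add up the sizes of the individual forces and come with no lower bound in terms of the splitting. The sharper rates of \cite{LW22,LL26} and the lower bound of \cite{Che26} do not address the dependence on a splitting. Closest to our question is the large-sample analysis of the subsampled Zig-Zag Sampler in \cite{ABR24}. In fixed dimension it finds a diffusion limit with a cost linear in the number of observations, and it shows that control variates remove this cost. Lower bounds for subsampling in discrete time appear in \cite{JPS20,ZCD20}. None of these works identifies the best that a federated PDMC sampler can do on a given splitting.

In this paper we identify this optimum in terms of
\begin{equation}\label{eq:H}
H=\max_{\varepsilon\in\{-1,1\}^M}\Var_\pi\Big(\sum_{m=1}^M\varepsilon_mU_m\Big),
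\end{equation}
where $\pi$ is the posterior. We prove the following.
(i) Whatever the posterior, the velocity distribution and the jump kernels, a relaxation time takes at least $H/3$ rounds.
(ii) An explicit exact sampler attains this bound on each individual splitting, up to a factor that depends only on smoothness and Poincar\'e constants. For exponential families with a log-concave prior it needs $O(H+d)$ rounds with no such factor.
(iii) For i.i.d.\ data in a regular exponential family the optimum is of order $d+M$, so that a linear parallel speed-up is possible up to about $d$ workers and no further.
(iv) In the same setting the Federated Zig-Zag Sampler needs at least order $dM$ rounds, which cancels the gain from dividing the data.
(v) For convex local potentials with a smooth sum, linear control variates reduce the optimum to order $d$, for every $M$ and however heterogeneous the data.

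Section~\ref{sec:framework} defines the samplers and their cost. The lower bounds are in Section~\ref{sec:lower} and the new sampler is in Section~\ref{sec:kicks}. Section~\ref{sec:optimal} contains the main result, Theorem~\ref{thm:main}, and its consequences. All proofs are in the appendices.

\section{Federated samplers}\label{sec:framework}

Throughout, $\pi(dx)\propto e^{-U(x)}dx$ is a probability measure on $\R^d$ with finite second moments, $U=\sum_{m=1}^MU_m$, and $U_m\in C^2(\R^d)\cap L^2(\pi)$. The prior is included in the local potentials. We write $\pi(f)=\int f\,d\pi$ and $a_\pm=\max(\pm a,0)$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

\subsection{Jump mechanisms}

Let $\nu$ be any probability measure on $\R^d$ and put $\mu=\pi\otimes\nu$. Between events the state $Z_t=(X_t,V_t)$ follows $\dot x=v$, $\dot v=0$. At rate $\lambda_m(x,v)$, worker $m$ replaces the velocity by a draw from a Markov kernel $Q_m(x,v,dv')$. The server may refresh the velocity by a further mechanism $(\lambda_0,Q_0)$, and we put $U_0=0$. Rates are measurable and locally integrable along lines. The \emph{flux} of mechanism $m$ at $x$ is the measure
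\[
J_m(x;dv,dv')=\nu(dv)\,\lambda_m(x,v)\,Q_m(x,v,dv').
\]
We call the process a \emph{federated sampler} if, for $m=0,\dots,M$, the mean rate $\Lambda_m=\mu(\lambda_m)$ is finite and the second marginal of $J_m(x;\cdot)$ is $\hat\lambda_m(x,v')\nu(dv')$, where
\begin{equation}\label{eq:balance}
\hat\lambda_m(x,v):=\lambda_m(x,v)-\ip v{\nabla U_m(x)}\ge0.
\end{equation}
Started from $\mu$, such a process is non-explosive and stationary (Lemma~\ref{lem:reversal}). The conditions of \cite[Section 3.1]{BD22} are the special case $\hat\lambda_m(x,v)=\lambda_m(x,-v)$.

\begin{example}[Zig-Zag Sampler]
Here $\nu$ is uniform on $\prod_i\{-s_i,s_i\}$ for some speeds $s_i>0$, and worker $m$ flips $v_i$ at rate $(v_i\partial_iU_m(x))_+$ \cite{BFR19,BD22}. We regard any excess switching rate as refreshment.
\end{example}

\begin{example}[Bouncy Particle Sampler]
Here $\nu=\mathcal N(0,I)$, and at rate $\ip v{\nabla U_m(x)}_+$ worker $m$ reflects $v$ in the hyperplane orthogonal to $\nabla U_m(x)$ \cite{BVD18,BD22}.
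\end{example}

\subsection{The cost of a sampler}

Let $P_t$ be the transition semigroup on $L^2(\mu)$. As in \cite{EL26}, the \emph{relaxation time} is
\[
\trel=\inf\{t:\ \|P_tf\|\le e^{-1}\|f\|\text{ for all }f\in L^2(\mu)\text{ with }\mu(f)=0\}.
\]
The workers generate $\Lambda=\sum_{m=1}^M\Lambda_m$ rounds per unit time. The \emph{cost} of the sampler is
\[
\cost=\Lambda\,\trel,
\]
understood as infinite if $\trel=\infty$. For a given splitting $(U_m)$, let $\cost^\star$ be the infimum of $\cost$ over all federated samplers. Refreshments are not counted. This strengthens our lower bounds, and counting them would not change our upper bounds.

For $f\in L^2(\pi)$, the effective sample size of a stationary run of length $t$ is
\[
\ESS_t(f)=\Var_\pi(f)\Big/\Var\Big(\frac1t\int_0^tf(X_s)\,ds\Big).
\]
Integrating the autocovariance gives $\ESS_t(f)\ge t/(4\trel)$. Hence an effective sample of any observable costs at most $4\cost$ rounds on average.

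\section{Lower bounds on the cost}\label{sec:lower}

The first result requires neither convexity nor any bound on derivatives.

\begin{theorem}\label{thm:lower}
For every federated sampler and every $b\in\R^M$,
\begin{equation}\label{eq:weighted}
\trel\sum_{m=1}^Mb_m^2\Lambda_m\ \ge\ \frac13\Var_\pi\Big(\sum_{m=1}^Mb_mU_m\Big)
\end{equation}
whenever $\trel<\infty$. In particular $\cost^\star\ge H/3$. Moreover, if $W$ is a signed sum attaining the maximum in \eqref{eq:H}, then
\[
\ESS_t(W)\le1+\frac{\Lambda t}{H}\qquad\text{for all }t>0.
\]
\end{theorem}

The proof writes the increment of $U_m$ along a trajectory as the difference of a backward and a forward martingale, both of which count the events of worker $m$. Decompositions of this kind are due to Lyons and Zheng \cite{LZ88}. The conclusion is related to the kinetic uncertainty relations of statistical physics \cite{DTB19}.

\begin{remark}
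The same proof applies if straight lines are replaced by a flow with $\dot x=v$ that preserves a reference measure $e^{-U_{\mathrm{ref}}}dx\otimes\nu$, as for the Boomerang Sampler. In that case $\pi\propto\exp(-U_{\mathrm{ref}}-\sum_mU_m)$, and $H$ is still formed from $U_1,\dots,U_M$.
\end{remark}

The Zig-Zag Sampler pays separately for every coordinate.

\begin{theorem}\label{thm:zz}
Let $\ell_i=\inf_x\sum_m|\partial_iU_m(x)|$ and $H_{\mathrm{ZZ}}=\sum_{i=1}^d\ell_i^2\Var_\pi(x_i)$, and suppose $H_{\mathrm{ZZ}}>0$. With any speeds and any refreshment, the Federated Zig-Zag Sampler satisfies
\[
\cost\ge H_{\mathrm{ZZ}}/3\qquad\text{and}\qquad\min_i\ESS_t(x_i)\le1+\Lambda t/H_{\mathrm{ZZ}}.
\]
\end{theorem}

The Bouncy Particle Sampler does not attain the order $H$ either.

\begin{example}\label{ex:bps}
Let $U_1=|x|^2/2$, and let $2d$ further workers hold the potentials $\pm x_1,\dots,\pm x_d$. Then $\pi=\mathcal N(0,I)$ and $H=9d/2$. For the Bouncy Particle Sampler, $\Lambda_1\le0.4\sqrt d$ and $\Lambda\ge2d/3$. Taking $b=(1,0,\dots,0)$ in \eqref{eq:weighted} gives $\trel\ge\sqrt d/2.4$. Thus $\cost\ge d^{3/2}/4$, whatever the refreshment.
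\end{example}

\section{Federated PDMC with small kicks}\label{sec:kicks}

On average, worker $m$ has to exert the force $-\nabla U_m$. If it does so through rare large jumps, it injects much noise into the velocity and the motion becomes diffusive. Frequent small jumps exert the same force with less noise. We therefore let each worker raise its event rate by a prescribed amount and shrink its jumps accordingly. From now on $\nu=\mathcal N(0,I)$.

\subsection{The jump mechanism}

Worker $m$ is given a continuous function $a_m\ge0$ with $\pi(|\nabla U_m|+a_m)<\infty$. Fix $x$ and write $g=\nabla U_m(x)$, $a=a_m(x)$. If $g=0$ the rate is zero. Otherwise put
\[
e=\frac g{|g|},\qquad h=\Big(\frac{|g|}{|g|+a}\Big)^2.
\]
For $r\in(0,2]$, let $\mathsf K_r(v,dv')$ be the law of
\[
v'=v+\omega e,\qquad \omega=-r\ip ve+\sqrt{2r-r^2}\,\xi,\qquad\xi\sim\mathcal N(0,1).
\]
With $\omega=\ip{v'-v}e$, the rate and kernel of the worker are defined by
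\begin{equation}\label{eq:kernel}
\lambda_m(x,v)\,Q_m(x,v,dv')=\frac{|g|}h\Big(2\,\omega_-\,\mathsf K_h(v,dv')+\frac12\,\omega_+\,\mathsf K_{2h}(v,dv')\Big).
\end{equation}
The server redraws $v$ from $\nu$ at a constant rate $\gamma$. We call the result the \emph{small-kick sampler}. The rate $\lambda_m$ is explicit in terms of the normal distribution function and is at most $C(|g||v|+|g|+a)$, so it can be simulated by thinning.

Up to its coefficient, the first term in \eqref{eq:kernel} is the Gaussian velocity jump kernel of Monmarch\'e, Rousset and Zitt \cite{MRZ20}, who also consider position-dependent jump sizes and factorisation. The second term pushes uphill. We add it as a Richardson extrapolation, which makes the identity \eqref{eq:force} below exact for every jump size.

\begin{lemma}\label{lem:kernel}
The small-kick sampler is a federated sampler, with $\hat\lambda_m(x,v)=\lambda_m(x,-v)$. For each $x$, each $f\in L^2(\nu)$ and each $y\in\R^d$, the flux $J=J_m(x;\cdot)$ satisfies
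\begin{gather}
\int\frac{f(v)+f(v')}2\,(v'-v)\,dJ=-g\,\nu(f),\label{eq:force}\\
\int dJ\le2(|g|+a),\qquad\int\ip{v'-v}y^2\,dJ\le\frac{8\ip gy^2}{|g|+a}.\label{eq:moments}
\end{gather}
\end{lemma}

Here and below $0/0=0$, and $s/0=\infty$ for $s>0$.

\subsection{Relaxation time}

Let $\cL u=-\tr\nabla^2u+\ip{\nabla U}{\nabla u}$. In the remainder of this section we assume that, for some $p>0$ and $\rho\ge0$,
\begin{equation}\label{eq:poincare}
\Var_\pi(f)\le p^2\,\pi(|\nabla f|^2)\quad\text{for all }f\in C^1,\qquad\nabla^2U\succeq-\rho I.
\end{equation}
We put $\chi=\sqrt{1+\rho p^2}$ and choose $\gamma=\chi/p$.

\begin{theorem}\label{thm:relax}
Suppose that
\begin{equation}\label{eq:friction}
\sum_{m=1}^M\pi\bigg(\frac{\ip{\nabla U_m}{\nabla u}^2}{|\nabla U_m|+a_m}\bigg)\le\theta\,\pi\big((\cL u)^2\big)\qquad\text{for all }u\in C_c^\infty(\R^d).
\end{equation}
Then the small-kick sampler satisfies $\trel\le35\chi p+40\theta$.
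\end{theorem}

The proof follows the modified-norm method of \cite{DMS15}, which was applied to PDMC in \cite{ADNR21,MRZ20}. The first term has the order known for randomised Hamiltonian Monte Carlo \cite{LW22}. The splitting enters only through $\theta$, and $\theta$ depends on the directions of the local forces as well as on their sizes.

\subsection{Allocating events to the workers}

It remains to make $\theta$ small while keeping $\sum_m\pi(a_m)$ small. For constant forces this is achieved by the little Grothendieck inequality, in its factorisation form \cite{Nes98,Tro09}.

\begin{lemma}\label{lem:groth}
Let $z_1,\dots,z_M\in\R^d$ and $G=\max_{\varepsilon\in\{-1,1\}^M}|\sum_m\varepsilon_mz_m|$. There are weights $w_m\ge0$, given by a semidefinite program, such that $\sum_mw_m\le2G^2$ and
\begin{equation}\label{eq:weights}
\sum_m\frac{\ip{z_m}y^2}{w_m}\le|y|^2\qquad\text{for all }y\in\R^d.
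\end{equation}
\end{lemma}

In general we split each local force into a share of the global force, a constant, and a remainder:
\begin{equation}\label{eq:decomp}
\nabla U_m(x)=c_m\nabla U(x)+z_m+r_m(x),\qquad c_m\ge0,\quad\sum_mc_m\le1.
\end{equation}
We control the remainders by continuous functions $q_m\ge0$ such that
\begin{equation}\label{eq:remainder}
\sum_m\frac{\ip{r_m(x)}y^2}{q_m(x)}\le|y|^2\quad\text{for all }x,y,\qquad R:=\sum_m\pi(q_m)<\infty.
\end{equation}
We call $\pi$ \emph{isotropic} if it has mean zero and identity covariance.

\begin{proposition}\label{prop:tuning}
Let $\pi$ be isotropic and assume \eqref{eq:poincare}, \eqref{eq:decomp} and \eqref{eq:remainder}. Suppose that $U$ is convex or that all $c_m$ vanish. If $(w_m)$ satisfies \eqref{eq:weights}, then the small-kick sampler with
\begin{equation}\label{eq:am}
a_m(x)=c_md+w_m+q_m(x)
\end{equation}
has $\trel\le C(\chi^2+p^2)$ and $\Lambda\le C(d+R+\sum_mw_m)$. Moreover $G\le2\sqrt H+p\sqrt R$.
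\end{proposition}

\section{Optimal efficiency of Federated PDMC}\label{sec:optimal}

An invertible affine change of variables maps federated samplers to federated samplers and changes neither $\cost$ nor $H$. We may therefore assume that $\pi$ is isotropic. In the original coordinates this means that velocities are drawn from $\mathcal N(0,\Sigma)$, where $\Sigma$ is the posterior covariance.

\begin{theorem}\label{thm:main}
Let $\pi$ be isotropic and $\beta\ge1$. In each of the following cases a small-kick sampler achieves the upper bound.
\begin{itemize}
\item[(a)] If every $U_m$ is convex and $\nabla^2U\preceq\beta I$, then
\[
H/3\ \le\ \cost^\star\ \le\ C(H+\beta d)\ \le\ 3C\beta^2H.
\]
\item[(b)] If $U$ is convex and $\|\nabla^2U_m-c_m\nabla^2U\|_{\mathrm{op}}\le\delta_m$ everywhere, with $c_m\ge0$, $\sum_mc_m\le1$ and $\delta=\sum_m\delta_m$, then
\[
H/3\ \le\ \cost^\star\ \le\ C\big(H+(1+\delta^2)d\big).
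\]
\item[(c)] If $\pi$ satisfies the Poincar\'e inequality in \eqref{eq:poincare} and $\sum_m\sup_x\|\nabla^2U_m(x)\|_{\mathrm{op}}\le\beta$, then, without any convexity,
\[
H/3\ \le\ \cost^\star\ \le\ C\beta^4p^4H.
\]
\end{itemize}
\end{theorem}

In (a), only the global potential has to satisfy a smoothness bound. If $U$ is strongly convex and smooth in the original coordinates, one may take its condition number for $\beta$, by the Brascamp--Lieb inequality. As soon as $H\ge\beta d$, the two bounds agree up to a universal factor. In (b), the Hessian of $U$ need not be bounded at all.

The universal constants in (a) and (b) use the recently proved Kannan--Lov\'asz--Simonovits inequality: every isotropic log-concave measure satisfies \eqref{eq:poincare} with $p\le C$ (see \cite{BKL26,BK26} and the references there). With the earlier bound $p^2\le C\log(d+1)$ of \cite{Kla23}, they would be multiplied by $\log^2(d+1)$.

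\begin{remark}
The lower bound covers samplers designed with full knowledge of all the potentials. In the upper bounds, worker $m$ uses only $U_m$, the current state, and finitely many tuning constants that are fixed before the run. The tuning affects the speed of the sampler but not its invariant distribution.
\end{remark}

\subsection{Exponential families and the number of workers}

Consider a model with density proportional to $\exp(\ip x{\tau(y)}-\psi(x))$, where $\psi$ is finite on $\R^d$. Let the prior potential $U_{\mathrm{prior}}$ be convex and $C^2$, possibly constant. Each worker holds $n=N/M$ observations, and $\tau_m$ denotes the sum of their sufficient statistics. Then
\begin{equation}\label{eq:expfam}
U_m=\frac{U_{\mathrm{prior}}}M+n\psi-\ip{\tau_m}x=\frac UM+\ip{z_m}x,\qquad z_m=\frac1M\sum_l\tau_l-\tau_m.
\end{equation}
This is the multivariate version of the setting in \cite[Section 4.1]{BD22}. Theorem~\ref{thm:main}(b) applies with $\delta=0$. Thus $H/3\le\cost^\star\le C(H+d)$ for every data set that gives a proper posterior.

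\begin{corollary}\label{cor:iid}
Let $M\ge2$. Suppose the observations are i.i.d., and that $\tau=\tau(Y)$ has identity covariance and satisfies $\E e^{\ip y{\tau-\E\tau}}\le e^{K^2|y|^2/2}$ for all $y$. Outside an event of probability at most $2e^{-cM}$, the following holds. If the posterior is proper and $(\kappa N)^{-1}I\preceq\Sigma\preceq\kappa N^{-1}I$, then
\[
c\,(d+M)\le\cost^\star\le C\,(d+M),
\]
while the Federated Zig-Zag Sampler has $\cost\ge c\,dM$. Here $c$ and $C$ depend only on $K$ and $\kappa$. The upper bound is achieved by taking all $a_m$ equal to one constant of order $1+d/M$.
\end{corollary}

As in \cite[Section 4]{BD22}, let a round take time proportional to the batch size $N/M$. The optimal time per relaxation is then proportional to $N(1+d/M)$. It falls like $1/M$ until $M$ is of order $d$, and then levels off. For the Zig-Zag Sampler the corresponding time is at least of order $Nd$.

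\begin{example}[Gaussian location model]
For $\mathcal N(x,I)$ observations and a flat prior, $\Sigma=I/N$ and $K=\kappa=1$. On a single machine the Zig-Zag Sampler with refreshment has cost $O(d)$ \cite{ADNR21}, which corresponds to time $O(Nd)$. The speed-up from federating it therefore stays bounded as $M$ grows, although its event rate rises by only a factor of order $\sqrt M$.
\end{example}

\subsection{Control variates}

Let $x^*$ be a mode of $\pi$. Replacing each $U_m$ by $U_m-\ip{\nabla U_m(x^*)}x$ leaves $U$ unchanged. This is the control variate of \cite{BFR19}, suggested for the federated setting in \cite{BD22}.

\begin{corollary}\label{cor:cv}
In the setting of Theorem~\ref{thm:main}(a), the recentred splitting satisfies
\[
\frac d{6\beta}\le\cost^\star\le C\beta d.
\]
\end{corollary}

Neither bound involves the number of workers or the way in which the data are divided.

\section{Discussion}

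We have determined the optimal number of rounds of Federated PDMC, splitting by splitting, up to constants that depend on the regularity of the posterior. The two standard samplers can miss this optimum by a polynomial factor. Their diffusive behaviour is avoidable: for the log-concave posteriors of Theorem~\ref{thm:main}(a,b), the small-kick sampler relaxes in a time bounded by a universal constant. The $H/3$ rounds cannot be avoided without changing the splitting.

The cost is measured in stationarity. It does not include the transient from a cold start, the estimation of the tuning constants, or the local work of thinning. The lower bound concerns the architecture of Section~\ref{sec:framework}, and it does not apply to protocols in which the server adds up gradients.

We do not know whether $\cost^\star\le C(H+d)$ for every splitting into convex potentials, that is, whether $\beta$ can be removed from the first upper bound in Theorem~\ref{thm:main}(a). Part (b) shows that it can when the local potentials are proportional up to linear terms.

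\appendix

\section{Time reversal}\label{app:reversal}

In this appendix and the next, a worker may have several types of event. We consider any finite family of mechanisms $(\lambda_k,Q_k)$ with $\mu(\lambda_k)<\infty$, whose fluxes have second marginals $\hat\lambda_k\nu$, and for which
\[
\lambda-\hat\lambda=\ip v{\nabla U},\qquad\text{where }\lambda=\sum_k\lambda_k,\quad\hat\lambda=\sum_k\hat\lambda_k.
\]
Disintegrate the fluxes as $J_k(x;dv,dv')=\nu(dv')\hat\lambda_k(x,v')\hat Q_k(x,v',dv)$. The \emph{reversed sampler} follows $\dot x=-v$ and has the mechanisms $(\hat\lambda_k,\hat Q_k)$. The following fact is standard, and we include a proof because the rates are unbounded.

\begin{lemma}\label{lem:reversal}
Started from $\mu$, both samplers are non-explosive and stationary. A path of the original sampler on $[0,t]$, read backwards together with the types of its events, has the law of a path of the reversed sampler.
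\end{lemma}

\begin{proof}
Put
\[
T_tf(x,v)=e^{-\int_0^t\lambda(x+sv,v)ds}f(x+tv,v),\qquad \hat T_tf(x,v)=e^{-\int_0^t\hat\lambda(x-sv,v)ds}f(x-tv,v).
\]
Since $\int_0^t(\lambda-\hat\lambda)(x+sv,v)\,ds=U(x+tv)-U(x)$, a translation in $x$ gives $\mu(f_1T_tf_2)=\mu(f_2\hat T_tf_1)$ for $f_1,f_2\ge0$. By definition, the kernels $\lambda_kQ_k$ and $\hat\lambda_k\hat Q_k$ are adjoint in the same sense. The law of the paths on $[0,t]$ with exactly $j$ events, of types $k_1,\dots,k_j$, is given by
\[
\mu\,T_{t_1}(\lambda_{k_1}Q_{k_1})T_{t_2-t_1}\cdots(\lambda_{k_j}Q_{k_j})T_{t-t_j}\,dt_1\cdots dt_j.
\]
Insert test functions between the factors and take adjoints. This proves the reversal statement on paths with finitely many events.

In particular, for either sampler, the law of $Z_t$ restricted to non-exploded paths is at most $\mu$. The expected number of events before the minimum of $t$ and the explosion time is therefore at most $t\mu(\lambda)=t\mu(\hat\lambda)<\infty$. So there is no explosion, and the law of $Z_t$ equals $\mu$.
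\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{lemma}\label{lem:martingale}
Let $b_k$ be bounded measurable functions of $x$, and let $W\in C^1\cap L^2(\pi)$ be non-constant with
\[
\sum_kb_k(x)(\lambda_k-\hat\lambda_k)(x,v)=\ip v{\nabla W(x)}.
\]
Put $\mathcal I=\sum_k\mu(b_k^2\lambda_k)$. Then $\ESS_t(W)\le1+t\mathcal I/\Var_\pi W$. If $\trel<\infty$, then also $\mathcal I\,\trel\ge\Var_\pi(W)/3$.
\end{lemma}

\begin{proof}
We may assume $\pi(W)=0$. Let $N_k$ count the events of type $k$ in the stationary process, and put
\[
F_t=\sum_k\int_0^tb_k(X_s)\big(dN_k(s)-\lambda_k(Z_s)ds\big),\qquad B_t=\sum_k\int_0^tb_k(X_s)\big(dN_k(s)-\hat\lambda_k(Z_s)ds\big).
\]
By hypothesis, $B_t-F_t=W(X_t)-W(X_0)$. The process $F$ is a martingale, and $\E F_t^2=t\mathcal I$ because no two events are simultaneous. As $X$ is continuous, Lemma~\ref{lem:reversal} shows that $B_t$ is the terminal value of the corresponding martingale for the reversed sampler started at $Z_t$. Hence $B_t$ is square integrable and $\E[B_t\mid Z_t]=0$. Multiplying $W(X_t)=W(X_0)-F_t+B_t$ by $W(X_t)$ and taking expectations gives
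\begin{equation}\label{eq:key}
\Var_\pi W=\E\big[(W(X_0)-F_t)\,W(X_t)\big].
\end{equation}

For $t>\trel$ the right-hand side is at most $e^{-1}\Var_\pi W+\sqrt{t\mathcal I\Var_\pi W}$. Thus $t\mathcal I\ge(1-e^{-1})^2\Var_\pi W\ge\Var_\pi(W)/3$, and we let $t\downarrow\trel$.

Next, integrate \eqref{eq:key} over time and use $\E[F_sW(X_s)]=\E[F_tW(X_s)]$ for $s\le t$. Since $F_t$ is orthogonal to $W(X_0)$,
\[
t\Var_\pi W=\E\Big[(W(X_0)-F_t)\int_0^tW(X_s)ds\Big]\le(\Var_\pi W+t\mathcal I)^{1/2}\,\Var\Big(\int_0^tW(X_s)ds\Big)^{1/2}.
\]
Rearranging gives the bound on $\ESS_t(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:balance}, Lemma~\ref{lem:martingale} applies with $b_0=0$, constants $b_1,\dots,b_M$, and $W=\sum_mb_mU_m$. If the $b_m$ are signs, then $\mathcal I=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zz}]
Let the type $(m,i)$ consist of the flips of $v_i$ by worker $m$. Then $\lambda_{m,i}-\hat\lambda_{m,i}=v_i\partial_iU_m$. Put $\Lambda^{(i)}=\sum_m\mu(\lambda_{m,i})$, so that $\sum_i\Lambda^{(i)}=\Lambda$. Fix $i$ with $\ell_i>0$, and apply Lemma~\ref{lem:martingale} with $W=x_i$,
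\[
b_{m,i}(x)=\frac{\operatorname{sign}\partial_iU_m(x)}{\sum_l|\partial_iU_l(x)|},
\]
and $b_k=0$ for all other types. Since $\mathcal I\le\Lambda^{(i)}/\ell_i^2$, we obtain
\[
\Lambda^{(i)}\trel\ge\tfrac13\ell_i^2\Var_\pi(x_i),\qquad(\ESS_t(x_i)-1)\,\ell_i^2\Var_\pi(x_i)\le t\Lambda^{(i)}.
\]
Both inequalities are trivial when $\ell_i=0$. Summing over $i$ completes the proof.
\end{proof}

\section{The jump mechanism}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We may assume $g\ne0$. Let $s=\ip ve$ and $\Gamma_r(dv,dv')=\nu(dv)\mathsf K_r(v,dv')$. Under $\Gamma_r$, the variables $\ip ve$ and $\ip{v'}e$ are jointly normal with unit variances and correlation $1-r$. They are independent of the component orthogonal to $e$, which $v$ and $v'$ share. So $\Gamma_r$ is invariant under $(v,v')\mapsto(v',v)$ and under $(v,v')\mapsto(-v,-v')$. Moreover $\omega\sim\mathcal N(0,2r)$, and
\[
\E[\omega\mid v]=-rs,\qquad\E[\omega^2\mid v]=2r+r^2(s^2-1).
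\]
If $A(v,v')=-A(v',v)$, then $\int\omega_\pm A\,d\Gamma_r=\pm\frac12\int\omega A\,d\Gamma_r$. Therefore
\begin{equation}\label{eq:anti}
\int A\,dJ=\frac{|g|}h\Big(-\int\omega A\,d\Gamma_h+\frac14\int\omega A\,d\Gamma_{2h}\Big).
\end{equation}

For $A=f(v)-f(v')$ we have $\int\omega A\,d\Gamma_r=-2r\,\nu(fs)$, so \eqref{eq:anti} equals $|g|\,\nu(fs)$. Thus the second marginal of $J$ has density $\lambda_m-\ip vg$ with respect to $\nu$. Since $J$ is invariant under $(v,v')\mapsto(-v',-v)$, this density also equals $\lambda_m(x,-v)$. The two expressions agree for every $v$ by continuity, which gives \eqref{eq:balance}.

For $A=\frac12(f(v)+f(v'))\,\omega$ we have $\int\omega A\,d\Gamma_r=2r\,\nu(f)+r^2\nu(f\cdot(s^2-1))$. The terms in $h^2$ cancel in \eqref{eq:anti}, which leaves $-|g|\,\nu(f)$. This is \eqref{eq:force}.

Finally, $\E\xi_+<0.4$ and $\E\xi_+^3<0.8$. Hence
\begin{align*}
\int dJ&\le0.4\,\frac{|g|}h\Big(2(2h)^{1/2}+\tfrac12(4h)^{1/2}\Big)\le\frac{2|g|}{\sqrt h},\\
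\int\omega^2\,dJ&\le0.8\,\frac{|g|}h\Big(2(2h)^{3/2}+\tfrac12(4h)^{3/2}\Big)\le8|g|\sqrt h.
\end{align*}
Substituting the value of $h$ gives \eqref{eq:moments}, and in particular $\Lambda_m<\infty$.
\end{proof}

\section{Relaxation time}

Norms and inner products of functions are taken in $L^2(\mu)$. The semigroup $P_t$ is strongly continuous, because the process is stationary with right-continuous paths. Let $L$ be its generator. Put $\Pi f(x)=\int f(x,v)\nu(dv)$ and $f^\perp=f-\Pi f$, and write
\[
[f]=f(x,v')-f(x,v),\qquad\mathbf J=\sum_{m=1}^M\pi(dx)J_m(x;dv,dv'),\qquad D(f)=\int[f]^2\,d\mathbf J.
\]
The next two lemmas let us avoid identifying a core for $L$.

\begin{lemma}\label{lem:energy}
For $f$ in the domain of $L$, we have $-2\ip f{Lf}\ge D(f)+2\gamma\|f^\perp\|^2$.
\end{lemma}

\begin{proof}
The left-hand side is $\lim_{t\downarrow0}t^{-1}\E(f(Z_t)-f(Z_0))^2$. Keep only the paths with exactly one event in $[0,t]$. By the adjointness in Appendix~\ref{app:reversal}, they contribute
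\[
\sum_{m=0}^M\int_0^1dr\int\pi(dx)J_m(x;dv,dv')\;\hat T_{rt}1(x,v)\;T_{(1-r)t}1(x,v')\,\big(f(x+(1-r)tv',v')-f(x-rtv,v)\big)^2.
\]
The two survival factors tend to $1$. As $s\to0$, we have $f(x+sv,v)\to f(x,v)$ in $\mu$-measure, by continuity of translations. The $(x,v)$- and $(x,v')$-marginals of $\pi(dx)J_m$ are finite and absolutely continuous with respect to $\mu$. So the integrand converges in measure to $[f]^2$, and Fatou's lemma applies. The term $m=0$ gives $2\gamma\|f^\perp\|^2$.
\end{proof}

\begin{lemma}\label{lem:weak}
For $f$ in the domain of $L$ and $u\in C_c^\infty(\R^d)$,
\begin{align}
\ip{Lf}u&=-\ip{f^\perp}{v\cdot\nabla u},\label{eq:weak0}\\
\ip{Lf}{v\cdot\nabla u}&\ge\ip{\Pi f}{\cL u}-\Big((1+\sqrt2)\chi\|f^\perp\|+\sqrt{2\theta D(f)}\Big)\|\cL u\|.\label{eq:weak1}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi$ be $u$ or $v\cdot\nabla u$, and put
\[
\hat L\Phi=-v\cdot\nabla_x\Phi+\sum_{m=0}^M\hat\lambda_m(\hat Q_m\Phi-\Phi).
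\]
By \eqref{eq:kernel}, $\lambda_m\int|v'-v|\,Q_m(x,v,dv')\le C|\nabla U_m(x)|(1+|v|^2)$ for $m\ge1$. The same holds for the reversed mechanism, by the symmetry $(v,v')\mapsto(-v',-v)$. So $\hat L\Phi\in L^2(\mu)$, and along the stationary reversed sampler the absolute jumps of $\Phi$ have an integrable sum on bounded intervals. Dynkin's formula and Lemma~\ref{lem:reversal} give $P_t^*\Phi-\Phi=\int_0^tP_s^*\hat L\Phi\,ds$. Consequently
\[
\ip{Lf}\Phi=\ip f{\hat L\Phi}=-\ip f{v\cdot\nabla_x\Phi}-\int f(x,v')[\Phi]\,d\mathbf J-\gamma\ip{f^\perp}\Phi.
\]
For $\Phi=u$ this is \eqref{eq:weak0}.

For $\Phi=v\cdot\nabla u$, write $f(x,v')=\frac12(f(x,v)+f(x,v'))+\frac12[f]$ and sum \eqref{eq:force} over the workers. The result is
\begin{align*}
\ip{Lf}{v\cdot\nabla u}={}&\ip{\Pi f}{\cL u}-\ip{f^\perp}{v\cdot\nabla^2u\,v-\tr\nabla^2u}\\
&-\gamma\ip{f^\perp}{v\cdot\nabla u}-\frac12\int[f]\,(v'-v)\cdot\nabla u\,d\mathbf J.
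\end{align*}
The Poincar\'e inequality and Bochner's identity $\|\cL u\|^2=\pi(|\nabla^2u|_{\mathrm{HS}}^2+\nabla u\cdot\nabla^2U\,\nabla u)$ give
\begin{equation}\label{eq:bochner}
\|\nabla u\|\le p\|\cL u\|,\qquad\pi(|\nabla^2u|_{\mathrm{HS}}^2)\le\chi^2\|\cL u\|^2.
\end{equation}
For a symmetric matrix $S$ we have $\Var_\nu(v\cdot Sv)=2|S|_{\mathrm{HS}}^2$. Since $\gamma p=\chi$, the second and third terms are therefore at most $\sqrt2\chi\|f^\perp\|\|\cL u\|$ and $\chi\|f^\perp\|\|\cL u\|$ in absolute value. By Cauchy--Schwarz, \eqref{eq:moments} and \eqref{eq:friction}, the last term is at most $\frac12\sqrt{8\theta D(f)}\,\|\cL u\|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Since $U\in C^2$, the operator $\cL$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$ \cite{Wie85}. So \eqref{eq:weak0}, \eqref{eq:weak1} and the first bound in \eqref{eq:bochner} extend to all $u$ in the domain of its closure. By the Poincar\'e inequality this closure is invertible on centred functions. For centred $f\in L^2(\mu)$ define
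\[
\mathcal Af=v\cdot\nabla\cL^{-1}\Pi f,\qquad\text{so that}\qquad\|\mathcal Af\|\le p\|\Pi f\|,\quad|\ip f{\mathcal Af}|\le\tfrac p2\|f\|^2.
\]

Let $f$ be centred and in the domain of $L$. Abbreviate $\alpha=\|\Pi f\|$, $\sigma=\|f^\perp\|$ and $D=D(f)$. Taking $u=\cL^{-1}\Pi f$ in \eqref{eq:weak1} and using Young's inequality twice,
\[
\ip{Lf}{\mathcal Af}\ge\alpha^2-(1+\sqrt2)\chi\sigma\alpha-\sqrt{2\theta D}\,\alpha\ge\tfrac12\alpha^2-6\chi^2\sigma^2-2\theta D.
\]
Taking $u=\cL^{-1}\Pi Lf$ in \eqref{eq:weak0},
\[
\|\nabla u\|^2=\ip{Lf}u=-\ip f{\mathcal ALf}\le\sigma\|\nabla u\|,
\]
so $\ip f{\mathcal ALf}=-\|\nabla u\|^2\ge-\sigma^2$.

Now put $\eta=(7\chi p+8\theta)^{-1}$ and $\mathcal E(f)=\|f\|^2-\eta\ip f{\mathcal Af}$. Since $\chi\ge1$, we have $\frac{13}{14}\|f\|^2\le\mathcal E(f)\le\frac{15}{14}\|f\|^2$. The last two estimates and Lemma~\ref{lem:energy} give
\[
\frac d{dt}\mathcal E(P_tf)\Big|_{t=0}\le-(1-2\eta\theta)D-(2\gamma-7\eta\chi^2)\sigma^2-\frac\eta2\alpha^2\le-\frac\eta2\|f\|^2\le-\frac{7\eta}{15}\mathcal E(f),
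\]
where we used $2\eta\theta\le1$ and $7\eta\chi^2\le\gamma$. The same holds at every $t$, as $P_t$ preserves the domain. By Gr\"onwall's lemma and density, $\|P_tf\|^2\le\frac{15}{13}e^{-7\eta t/15}\|f\|^2$ for all centred $f$. At $t=5/\eta$ the factor is less than $e^{-2}$.
\end{proof}

\section{Optimal efficiency}

We first recall the proof of Lemma~\ref{lem:groth} from \cite{Nes98,Tro09}.

\begin{proof}[Proof of Lemma~\ref{lem:groth}]
Let $Z$ be the matrix with columns $z_m$. By semidefinite duality,
\[
\min\Big\{\sum_mw_m:\operatorname{diag}(w)\succeq Z^\top Z\Big\}=\max\{\tr(Z^\top ZS):S\succeq0,\ S_{mm}=1\text{ for all }m\}.
\]
Take an optimal $S$, and let $\varepsilon$ be the vector of signs of a draw from $\mathcal N(0,S)$. Then $\E\varepsilon_m\varepsilon_l=\arcsin(S_{ml})/\arcsin(1)$. The power series of $\arcsin$ and the Schur product theorem give $\E\varepsilon\varepsilon^\top\succeq S/2$. Hence $G^2\ge\E|Z\varepsilon|^2\ge\frac12\tr(Z^\top ZS)$. For an optimal $w$, the constraint forces $z_m=0$ whenever $w_m=0$. On the remaining indices it says that $\|Z\operatorname{diag}(w)^{-1/2}\|_{\mathrm{op}}\le1$, which is \eqref{eq:weights}.
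\end{proof}

We also need two estimates on the global potential. A bound of the order in (i) is known \cite{EGT26}; we give a short proof.

\begin{lemma}\label{lem:U}
Let $\pi$ be isotropic.
\begin{itemize}
\item[(i)] If $U$ is convex, then $\pi(|\nabla U|)\le12d$.
\item[(ii)] If $\|\nabla^2U\|_{\mathrm{op}}\le\beta$ and $\pi$ has all moments, then $H\ge\Var_\pi U\ge d/(1+\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use two facts about log-concave measures: $\Var_\pi U\le d$ \cite{FMW16}, and an isotropic log-concave density on $\R$ is bounded by $1$ \cite[Lemma 5.5]{LV07}. The second implies $\pi(|\ip xe|)\ge1/4$ for every unit vector $e$. So the compact convex set $\{\pi(\varphi x):|\varphi|\le1/2\}$ contains the centred ball of radius $1/8$.

If $y=\pi(\varphi x)$ with $|\varphi|\le1/2$, then $(1+\varphi-\pi(\varphi))\pi$ is a probability measure with mean $y$. Jensen's inequality gives
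\[
U(y)\le\pi(U)+\Cov_\pi(\varphi,U)\le\pi(U)+\sqrt d/2.
\]
By convexity, $\ip y{\nabla U(x)}\le\ip x{\nabla U(x)}+U(y)-U(x)$. Take the supremum over $|y|\le1/8$ and integrate. Integration by parts along rays gives $\pi(\ip x{\nabla U})=d$, so $\pi(|\nabla U|)/8\le d+\sqrt d/2$.

(ii) Let $S=\ip x{\nabla U}-d$. Integration by parts gives $\pi(\varphi S)=\pi(\ip x{\nabla\varphi})$ whenever $\varphi\in C^1$ and $\nabla\varphi$ has polynomial growth. Taking $\varphi=1$, $U$ and $S$ in turn gives $\pi(S)=0$, $\Cov_\pi(U,S)=d$ and
\[
\pi(S^2)=d+\pi(\ip x{\nabla^2U\,x})\le(1+\beta)d.
\]
Cauchy--Schwarz gives the bound on $\Var_\pi U$. Choosing all signs equal in \eqref{eq:H} gives $H\ge\Var_\pi U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
Summing \eqref{eq:weights} over an orthonormal basis gives $\sum_m|z_m|^2/w_m\le d$. Hence $\sum_m|z_m|\le\frac12(d+\sum_mw_m)$. In the same way, $\sum_m\pi(|r_m|)\le\frac12(d+R)$. Also $\sum_mc_m\pi(|\nabla U|)\le12d$, by Lemma~\ref{lem:U}(i) or because all $c_m$ vanish. So \eqref{eq:moments} gives
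\[
\Lambda\le2\sum_m\pi(|\nabla U_m|+a_m)\le C\Big(d+R+\sum_mw_m\Big).
\]

By \eqref{eq:decomp}, \eqref{eq:am} and Cauchy--Schwarz,
\[
\sum_m\frac{\ip{\nabla U_m}y^2}{a_m}\le\sum_m\bigg(\frac{c_m\ip{\nabla U}y^2}d+\frac{\ip{z_m}y^2}{w_m}+\frac{\ip{r_m}y^2}{q_m}\bigg)\le\frac{\ip{\nabla U}y^2}d+2|y|^2.
\]
Take $y=\nabla u(x)$. Since $\ip{\nabla U}{\nabla u}=\cL u+\tr\nabla^2u$, the bounds \eqref{eq:bochner} give
\[
\pi(\ip{\nabla U}{\nabla u}^2)\le(1+\chi\sqrt d)^2\|\cL u\|^2\le4\chi^2d\,\|\cL u\|^2.
\]
Thus \eqref{eq:friction} holds with $\theta=4\chi^2+2p^2$, and Theorem~\ref{thm:relax} gives the bound on $\trel$.

Finally, fix signs $\varepsilon_m$ and define $\varphi$ by
\[
\Big\langle\sum_m\varepsilon_mz_m,x\Big\rangle=\sum_m\varepsilon_mU_m-\Big(\sum_m\varepsilon_mc_m\Big)U-\varphi.
\]
Then $\nabla\varphi=\sum_m\varepsilon_mr_m$, so $|\nabla\varphi|^2\le\sum_mq_m$ by \eqref{eq:remainder} and Cauchy--Schwarz. The three terms on the right thus have standard deviations at most $\sqrt H$, $\sqrt H$ and $p\sqrt R$. By isotropy, the left-hand side has standard deviation $|\sum_m\varepsilon_mz_m|$. Maximising over the signs gives the bound on $G$.
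\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lower}. Isotropy forces $p\ge1$. With the weights of Lemma~\ref{lem:groth}, Proposition~\ref{prop:tuning} therefore gives
\begin{equation}\label{eq:master}
\cost\le C(\chi^2+p^2)(H+d+p^2R).
\end{equation}
In cases (a) and (b) we have $\chi=1$, and $p\le C$ by the Kannan--Lov\'asz--Simonovits inequality. It remains to choose the decomposition \eqref{eq:decomp}.

(a) Let $x^*$ be a mode, $c_m=0$ and $z_m=\nabla U_m(x^*)$. Then $r_m(x)=A_m(x-x^*)$, where the matrices
\[
A_m=\int_0^1\nabla^2U_m(x^*+s(x-x^*))\,ds
\]
are positive semidefinite and $\sum_mA_m\preceq\beta I$. Put
\[
q_m(x)=\beta\,\ip{x-x^*}{\nabla U_m(x)-\nabla U_m(x^*)},
\]
which worker $m$ can evaluate on its own. Cauchy--Schwarz for the form $A_m$ gives $\ip{r_m}y^2\le q_m\ip y{A_my}/\beta$. So \eqref{eq:remainder} holds with $R=\beta\,\pi(\ip{x-x^*}{\nabla U})=\beta d$, and \eqref{eq:master} gives $\cost\le C(H+\beta d)$. Lemma~\ref{lem:U}(ii) gives $\beta d\le2\beta^2H$.

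(b) Let $z_m=\nabla U_m(0)-c_m\nabla U(0)$, so that $|r_m(x)|\le\delta_m|x|$. Then \eqref{eq:remainder} holds with $q_m=\delta\delta_m|x|^2$ and $R=\delta^2d$.

(c) Use the decomposition from (b) with $c_m=0$ and $\delta_m=\sup\|\nabla^2U_m\|_{\mathrm{op}}$. Then $R\le\beta^2d$, and we may take $\chi^2=1+\beta p^2$. The Poincar\'e inequality implies that $\pi$ has all moments, so $d\le2\beta H$ by Lemma~\ref{lem:U}(ii). Substituting in \eqref{eq:master} gives $\cost\le C\beta^4p^4H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cv}]
The recentred potentials are convex and their gradients vanish at $x^*$. In the proof of (a) we therefore have $z_m=0$, and Proposition~\ref{prop:tuning} applies with $w_m=0$ and $R=\beta d$. The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:U}(ii).
\end{proof}

\section{Exponential families}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
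Constants in this proof may depend on $K$ and $\kappa$. The vectors $\xi_m=(\tau_m-\E\tau_m)/\sqrt n$ are independent, have identity covariance, and satisfy the same exponential moment bound as $\tau$. Let $\Xi$ be the matrix with columns $\xi_m$. The matrix $Z$ with columns $z_m$ from \eqref{eq:expfam} is $-\sqrt n\,\Xi$ times an orthogonal projection.

We use two events. First, a union bound over $1/4$-nets of the unit spheres of $\R^d$ and $\R^M$ gives
\begin{equation}\label{eq:event1}
\|\Xi\|_{\mathrm{op}}\le6K\sqrt{d+M},
\end{equation}
except with probability $9^{d+M}e^{-9(d+M)/2}\le e^{-M}$.

Second, let $S_j=\|\xi_{2j-1}-\xi_{2j}\|_1$ for $j\le M/2$. Each coordinate of $\xi_{2j-1}-\xi_{2j}$ has variance $2$ and bounded fourth moment. So $\E S_j\ge cd$ by H\"older's inequality, and $\E S_j^2\le2d^2$. For independent non-negative variables, Chernoff's method with $e^{-s}\le1-s+s^2/2$ gives
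\[
\mathbb P\Big(\sum_jS_j\le\tfrac12\sum_j\E S_j\Big)\le\exp\bigg(-\frac{(\sum_j\E S_j)^2}{8\sum_j\E S_j^2}\bigg)\le e^{-cM}.
\]
Outside this event, $S:=\sum_{m,i}|z_{m,i}|\ge\sqrt n\sum_jS_j$ satisfies
\begin{equation}\label{eq:event2}
S^2\ge cNMd^2.
\end{equation}
Assume from now on \eqref{eq:event1}, \eqref{eq:event2} and the bounds on $\Sigma$.

In isotropic coordinates, \eqref{eq:decomp} holds with $c_m=1/M$, constant vectors $\Sigma^{1/2}z_m$, and $r_m=0$, $q_m=0$. By \eqref{eq:event1},
\[
\|\Sigma^{1/2}Z\|_{\mathrm{op}}^2\le w:=36K^2\kappa\,(1+d/M),
\]
so \eqref{eq:weights} holds with all weights equal to $w$. Proposition~\ref{prop:tuning}, with $\chi=1$ and $p\le C$, gives $\cost\le C(d+M)$ for $a_m=d/M+w$.

The same proposition gives $4H\ge G^2\ge\max_\varepsilon|Z\varepsilon|^2/(\kappa N)$. Choosing the signs according to the row of $Z$ with the largest $\ell^1$ norm gives $\max_\varepsilon|Z\varepsilon|^2\ge S^2/d^2$. Choosing them at random gives $\max_\varepsilon|Z\varepsilon|^2\ge\sum_{m,i}z_{m,i}^2\ge S^2/(Md)$. By \eqref{eq:event2}, $H\ge c\max(M,d)$, and Theorem~\ref{thm:lower} gives the lower bound on $\cost^\star$.

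For the Zig-Zag Sampler we work in the original coordinates. Since $\sum_mz_{m,i}=0$, every $s\in\R$ satisfies $M|s|\le\sum_m|z_{m,i}+s|$, and hence $\sum_m|z_{m,i}|\le2\sum_m|z_{m,i}+s|$. Taking $s=\partial_iU(x)/M$ shows that $\ell_i\ge\frac12\sum_m|z_{m,i}|$. Therefore
\[
H_{\mathrm{ZZ}}\ge\frac1{\kappa N}\sum_i\ell_i^2\ge\frac{S^2}{4\kappa Nd}\ge c\,dM,
\]
and Theorem~\ref{thm:zz} completes the proof.
\end{proof}

\end{document}
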